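\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\Polya}{P\'{o}lya}
\newcommand{\PG}{\mathrm{PG}}
\newcommand{\Ga}{\mathrm{Ga}}
\newcommand{\JJ}{J^*}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Sampling \Polya-Gamma random variates:\\ sharp bounds for the saddlepoint approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\citet{wps} sample the \Polya-Gamma distribution $\PG(h,z)$ approximately, by
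replacing its density with a saddlepoint approximation. We prove that for every
real $h>0$ and every $z$, the ratio of the true density to this approximation
decreases strictly from $1$ to $\sqrt{2\pi}\,h^{h-1/2}e^{-h}/\Gamma(h)$. This
gives two-sided bounds with the best possible constants. It follows that their
envelope dominates the true density, that their sampler has an explicitly
bounded error of known direction, and that one inexpensive test makes it exact.
We also prove both of their conjectures.
\end{abstract}

\tableofcontents

\section{Introduction}

The Gibbs sampler of \citet{psw} for logistic and negative binomial regression
requires a $\PG(h,z)$ variate for each observation at each iteration. The shape
$h$ is determined by the counts, and it may be large or non-integer. For $h=1$,
\citet{psw} give an exact method that builds on \citet{devroye2009}.
\citet{wps}, hereafter WPS, add two methods for other shapes. Their alternate
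sampler is exact if a conjectured bound on the density holds. Their saddlepoint
sampler rests on their main result (Proposition 17), an envelope $k$ for the
saddlepoint approximation $sp_h$ to the rescaled density $f_h$. That result says
nothing about $f_h$ itself. We show that $f_h/sp_h$ is strictly decreasing and
that
\begin{equation}\label{eqn:main}
S(h)\,sp_h(x|z)<f_h(x|z)<sp_h(x|z),\qquad
S(h)=\frac{\sqrt{2\pi}\,h^{h-1/2}e^{-h}}{\Gamma(h)}>e^{-1/(12h)},
\end{equation}
for all $h>0$, $z\ge0$ and $x>0$ (Theorem \ref{thm:main}). Neither $S(h)$ nor
$1$ can be improved, for any pair $(h,z)$.

The saddlepoint approximation is due to \citet{daniels}, who showed that its
relative error is $O(1/h)$. \citet{jensen} and \citet{bnk} study its accuracy in
the tails for general classes of densities. Those results are asymptotic,
whereas a rejection sampler needs inequalities at a given $h$. The closest
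inequality we know of comes from convex geometry. \citet{tang} proves that a
weighted sum of independent exponentials with unit variance has density at least
$1/e$ at its mean. In our setting this gives the lower bound in
(\ref{eqn:main}), in non-strict form, for $h=1$. Tang compares integrands
pointwise along a contour on which they are positive. We use the same contour,
and his comparison should extend to other $h$. The main new assertions here are
therefore the upper bound, which is what a sampler needs, and the monotonicity.
The upper bound is false for general sums of gamma variables (Remark
\ref{rem:general}).

\section{The \Polya-Gamma distribution}

Like WPS, we work with a rescaled family.

\begin{definition}
For $h>0$ and $z\ge0$, let $\JJ(h,z)$ be the law with Laplace transform
$\cosh^h(z)\cosh^{-h}(\sqrt{2t+z^2})$, and let $\JJ(h)=\JJ(h,0)$. Then
$\PG(h,z)=\frac14\JJ(h,z/2)$.
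\end{definition}

We need two known representations; see \citet{bpy} and WPS, Fact 3.

\begin{fact}\label{fact:jstar}
Let $c_n=\frac{\pi^2}{2}(n+\frac12)^2$.
\begin{enumerate}
\item $\JJ(h)$ is the law of $\sum_{n\ge0}g_n/c_n$, where the $g_n$ are
independent $\Ga(h,1)$ variables.
\item $\JJ(h,z)$ has density $f(x|h,z)=\cosh^h(z)e^{-xz^2/2}f(x|h)$, where
\[
f(x|h)=\sum_{n\ge0}(-1)^na_n(x|h),\qquad
a_n(x|h)=\frac{2^h\,\Gamma(n+h)}{\Gamma(h)\,n!}\,
\frac{2n+h}{\sqrt{2\pi x^3}}\,e^{-(2n+h)^2/(2x)}.
\]
\end{enumerate}
\end{fact}

The density is positive on $(0,\infty)$. Extended by zero, it is bounded and
continuous on $\bbR$, since its characteristic function is integrable. Direct
calculation gives
\begin{equation}\label{eqn:ratio}
\frac{a_{n+1}(x|h)}{a_n(x|h)}
=\Big[1+\frac{h}{n+1}\Big(1+\frac1{2n+h}\Big)\Big]e^{-2(2n+h+1)/x},
\end{equation}
which decreases to zero in $n$ for every $h>0$. Hence, once $a_n\le a_{n-1}$,
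the density lies between the partial sums ending at $n-1$ and at $n$. WPS note
this for $h\ge1$ in their Proposition 5.

\section{The Alternate $\JJ(h,z)$ Sampler}
\label{sec:alternate}

The alternate sampler uses the kernels
\[
\ell(x|h)=a_0(x|h)=\frac{2^hh}{\sqrt{2\pi x^3}}\,e^{-h^2/(2x)},\qquad
r(x|h)=\frac{(\pi/2)^h}{\Gamma(h)}\,x^{h-1}e^{-\pi^2x/8}.
\]
(Some displays in WPS have $(\pi/2)^{h/2}$; the constant above is the one in
their mixture weights.) Their Conjecture 8, checked numerically for
$1\le h\le4$, is that $\ell$ and $r$ dominate $f$ on overlapping intervals. We
settle it first, because the tail limits will be needed later.

\begin{proposition}\label{prop:kernels}
\begin{enumerate}
\item For $h>0$, we have $f<\ell$ on $(0,\infty)$, and $f/\ell\to1$ as $x\to0$.
\item For $h\ge1$, we have $f<r$ on $(0,\infty)$, and $f/r\to1$ as $x\to\infty$.
\item For $0<h<1$, we have $f>r$ for all large $x$.
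\end{enumerate}
\end{proposition}

\begin{proof}
By Fact \ref{fact:jstar}.1 and Poisson summation, $\JJ(1)$ has L\'evy density
\[
\frac1x\sum_{n\ge0}e^{-c_nx}
=\frac1{\sqrt{2\pi x^3}}-\nu(x),\qquad
\nu(x)=\frac2{\sqrt{2\pi x^3}}\sum_{m\ge1}(-1)^{m-1}e^{-2m^2/x}>0;
\]
compare \citet{py}. Thus
$\int(1-e^{-tx})\nu(x)\,dx=\sqrt{2t}-\log\cosh\sqrt{2t}$, and letting
$t\to\infty$ shows that $\nu$ has mass $\log2$. The Laplace transform of $\ell$
is therefore
\[
2^he^{-h\sqrt{2t}}=\cosh^{-h}(\sqrt{2t})\exp\Big(h\int_0^\infty e^{-tx}\nu(x)\,dx\Big).
\]
So $\ell=f+\sum_{m\ge1}(h^m/m!)\,f*\nu^{*m}>f$, both sides of the equality being
continuous. The limit at $0$ follows from Fact \ref{fact:jstar}.2 by dominated
convergence.

For the right tail we split off the first gamma variable, a device that goes
back to \citet{zolotarev}. Let $A=\sum_{n\ge1}g_n/c_n$. Then
\[
c_0^h\,\bbE e^{c_0A}=\lim_{t\uparrow c_0}\Big(\frac{c_0-t}{\cos\sqrt{2t}}\Big)^h=(\pi/2)^h.
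\]
Tilting $A$ by $e^{c_0A}$ gives $\tilde A=\sum_{n\ge1}g_n/(c_n-c_0)$, which is
unbounded and has finite mean. Convolving the law of $A$ with the density of
$g_0/c_0$ yields
\[
f(x|h)/r(x|h)=\bbE\big[(1-\tilde A/x)^{h-1};\ \tilde A<x\big].
\]
This proves (2). For $h<1$, convexity bounds the right side below by
\[
1-\bbP(\tilde A\ge x)+(1-h)\,\bbE[\tilde A;\tilde A<x]/x.
\]
Since $x\,\bbP(\tilde A\ge x)\to0$, this proves (3).
\end{proof}

Tilting multiplies $f$, $\ell$ and $r$ by the same factor, so the bounding
kernel of the alternate sampler is valid for all $h\ge1$ and $z\ge0$. For $h<1$
one must drop $r$. The tilted $\ell$ alone, which has mass $(1+e^{-2z})^h<2$, is
then a valid envelope. An inverse Gaussian proposal for small shapes was used by
\citet{linderman}.

\section{The Saddlepoint Approximation}
\label{sec:saddlepoint}

\subsection{The saddle point}

The cumulant generating function of $\JJ(1)$ is
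\[
K(t)=-\log\cos\sqrt{2t}=-\sum_{n\ge0}\log(1-t/c_n),
\]
which is analytic off $[c_0,\infty)$. For $x>0$ let $t(x)<c_0$ solve $K'(t)=x$,
and put
\[
V(x)=K''(t(x)),\qquad \phi(x)=K(t(x))-x\,t(x),\qquad
\phi_z(x)=\phi(x)+\log\cosh z-\frac{xz^2}2.
\]
Then $\phi'(x)=-t(x)$ and $\phi''=-1/V$. The density of $\JJ(h,z)/h$ and its
saddlepoint approximation are
\[
f_h(x|z)=h\,f(hx|h,z),\qquad
sp_h(x|z)=\Big(\frac{h}{2\pi V(x)}\Big)^{1/2}e^{h\phi_z(x)}.
\]
The tilt cancels in the ratio
\[
R_h(x)=f_h(x|z)/sp_h(x|z),
\]
so we may take $z=0$ when studying it.

It is convenient to use the variable $\zeta=2t$ and the functions
\begin{equation}\label{eqn:C}
C(\zeta)=\frac1{K'(\zeta/2)}=\sqrt\zeta\cot\sqrt\zeta
=1-\sum_{n\ge1}\frac{2\zeta}{n^2\pi^2-\zeta},\qquad
\Omega(\zeta)=C(\zeta)^2+\zeta=\frac{\zeta}{\sin^2\sqrt\zeta}.
\end{equation}
They satisfy $2\zeta C'=C-\Omega$. On $(-\infty,\pi^2)$ we have $C'<0$ and
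$C''<0$, and the product formula for the sine shows that $\Omega$ is increasing
there. To each $x>0$ we attach the numbers
\[
v=2t(x)<\frac{\pi^2}4,\qquad \kappa=\frac1x=C(v),\qquad
\omega=\Omega(v)=\kappa^2+v,\qquad \Psi_0=-\frac{C''(v)}{2C'(v)^2}>0.
\]
Note that $0<\omega<\pi^2/4$. When $\kappa>1$ we write $v=-s^2$ with $s>0$, so
that
\[
\kappa=s\coth s>s,\qquad \omega=s^2/\sinh^2s<1.
\]

\begin{lemma}\label{lem:real}
\begin{enumerate}
\item $C+\Omega\ge2$ on $(-\infty,\pi^2)$; in particular $\kappa+\omega\ge2$. If
$\kappa\le1$, then also $\kappa+\omega\le\pi^2/4$.
\item $V'(x)/V(x)=2\kappa+2\kappa^2\Psi_0$.
\item For $x\ne1$,
\[
V(x)=\frac{\omega-\kappa}{v\kappa^2},\qquad
\Psi_0=\frac{\kappa+\omega-2\kappa\omega}{2(\kappa-\omega)^2}.
\]
\item $\Psi_0\le1/4$ and $2\kappa\Psi_0<1$. If $\kappa>1$, then
$2\kappa\Psi_0\le1-\omega/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
By concavity, $C+\Omega=2(C-\zeta C')\ge2C(0)=2$. (This is a known inequality of
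Wilker type; see \citealp{wu}.) The derivative $-2\zeta C''$ of $C+\Omega$ is
positive on $(0,\pi^2)$, and $C+\Omega=\pi^2/4$ at $\zeta=\pi^2/4$. This gives
(1). Item (2) follows from $V=-2C'(v)/C(v)^2$ and $dv/dx=2/V$. For (3),
substitute $2vC'(v)=\kappa-\omega$ and $2vC''(v)=-(1+2\kappa)C'(v)-1$; the latter
comes from differentiating $2\zeta C'=C-C^2-\zeta$. From (3),
\begin{align*}
\frac14-\Psi_0&=\frac{(\kappa+\omega)(\kappa+\omega-2)}{4(\kappa-\omega)^2},\\
1-2\kappa\Psi_0&=\frac{\omega\,[2(\kappa-1)^2+\kappa+\omega-2]}{(\kappa-\omega)^2},\\
1-\frac\omega2-2\kappa\Psi_0&=\frac{\omega(\kappa+\omega-2)(3\kappa-\omega)}{2(\kappa-\omega)^2}.
\end{align*}
So (1) implies (4) for $x\neq1$. At $x=1$, the expansion
$C=1-\zeta/3-\zeta^2/45-\cdots$ gives $\Psi_0=1/5$.
\end{proof}

This is enough to prove Conjecture 15 of WPS.

\begin{corollary}\label{cor:V}
On $(0,\infty)$, $V(x)/x^2$ increases strictly from $0$ to $1$, and $V(x)/x^3$
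decreases strictly from $1$ to $0$.
\end{corollary}

\begin{proof}
We have $xV'/V=2+2\kappa\Psi_0\in(2,3)$. As $x\to0$,
$V/x^3=\kappa(\kappa-\omega)/s^2\to1$. As $x\to\infty$,
$V/x^2=(\omega-\kappa)/v\to1$. The other two limits follow.
\end{proof}

\subsection{The path of steepest descent}

For $\Im t>0$ write
\[
\zeta=2t=w^2,\qquad w=p+iq,\quad p,q>0,
\]
so that $\Im t=pq$ and $K(t)=\log2+iw-\log(1+e^{2iw})$. Let
$\theta(p,q)=\Im K(t)$. Then
\begin{equation}\label{eqn:theta1}
|\theta(p,q)-p|\le\arcsin e^{-2q}<\pi/2,\qquad \theta(\pi,q)=\pi.
\end{equation}
Since $\partial\theta/\partial p=\Im\tan w$ and $\theta(0,q)=0$, we also have
\begin{equation}\label{eqn:theta2}
\theta(p,q)=\tanh q\int_0^p\frac{\cosh^2q}{\cosh^2q-\sin^2a}\,da>p\tanh q.
\end{equation}
Let $\gamma_x$ be the set of $t$ in the upper half plane at which $K(t)-xt$ is
real. We call it \emph{the path}, whether it is described by $t$, $\zeta$ or
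$w$. Its equation is the first relation below, and the second follows from
(\ref{eqn:theta2}):
\begin{equation}\label{eqn:path}
q=\kappa\,\theta(p,q)/p,\qquad \kappa\tanh(q)/q<1.
\end{equation}
In particular, $q>s$ on the path when $\kappa>1$.

\begin{lemma}\label{lem:path}
The path is a smooth curve $\{\xi(y)+iy:y>0\}$ running from $t(x)$ to infinity.
For each $\delta>0$ there is a unique $T=T(x,\delta)$ in the upper half plane
with
\begin{equation}\label{eqn:T}
K(T)-xT=\phi(x)-\delta,
\end{equation}
and $T$ is smooth in $(x,\delta)$. With $W(x,\delta)=V(x)^{1/2}\Im T(x,\delta)$,
\begin{equation}\label{eqn:R}
R_h(x)=\Big(\frac{2h^3}\pi\Big)^{1/2}\int_0^\infty W(x,\delta)\,e^{-h\delta}\,d\delta
\qquad\text{for all }h>0.
\end{equation}
\end{lemma}

\begin{proof}
Fix $y>0$. The function $\xi\mapsto\Im K(\xi+iy)$ has derivative
$\Im K'(t)=y\sum_n|c_n-t|^{-2}>0$, and by (\ref{eqn:theta1}) it runs from $0$ to
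$\infty$. So it equals $xy$ at exactly one point $\xi(y)$, which is smooth in
$y$. For real $\xi<c_0$ we have $\Im K(\xi+iy)/y\to K'(\xi)$ as $y\to0$. As $K'$
is strictly increasing, this gives $\xi(y)\to t(x)$. As $y\to\infty$ on the path,
$\theta=xy\to\infty$. Then (\ref{eqn:theta1}) and (\ref{eqn:path}) give
$p\to\infty$ and $q\to\kappa$, so $\xi(y)\to\infty$ while $\Re K$ stays bounded.

Let $D(y)$ be the real number $\phi(x)-K(t)+xt$ at $t=\xi(y)+iy$. We have just
shown that $D(0+)=0$ and $D(\infty)=\infty$. Taking imaginary parts in
$\xi'+i=D'/(x-K')$ gives $D'=|x-K'|^2/\Im K'>0$. Every solution of (\ref{eqn:T})
lies on the path, so $T$ exists and is unique. It is smooth because
$K'(T)\ne x$.

Since $|e^{K(t)}|=|\cos w|^{-1}\le1/\sinh q$, the inversion integral
\[
f_h(x|0)=\frac h\pi\,\Im\int_{t(x)}^{t(x)+i\infty}e^{h(K(t)-xt)}\,dt
\]
converges absolutely. Join the vertical line to the path by a horizontal segment
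at height $y$. The integral over the segment vanishes as $y\to0$. For large $y$
we have $q\ge\kappa/2$ on the segment, because $q$ decreases as $\xi=\Re t$
increases. The integrand there is thus bounded by a constant times $e^{-hx\xi}$,
and it tends to $0$ for each fixed $\xi$ as $y\to\infty$. So the integral over
the segment vanishes in this limit too. By the theorems of Cauchy and Tonelli,
\[
f_h(x|0)=\frac h\pi e^{h\phi(x)}\int_0^\infty e^{-hD(y)}\,dy
=\frac{h^2}\pi e^{h\phi(x)}\int_0^\infty \Im T(x,\delta)\,e^{-h\delta}\,d\delta.
\]
Dividing by $sp_h(x|0)$ gives (\ref{eqn:R}).
\end{proof}

The function $W$ does not involve $h$. We can therefore treat all shapes at once
by showing that $W$ decreases in $x$. Define
\[
F(\zeta)=\frac{\zeta-v}{C(\zeta)-\kappa},\qquad
\Psi(\zeta)=\frac{\Im F(\zeta)}{\Im\zeta}.
\]
The singularity of $F$ at $v$ is removable, and $F'(v)=\Psi_0$.

\begin{lemma}\label{lem:derivative}
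With $\zeta=2T(x,\delta)$,
\[
\frac{\partial}{\partial x}\log W(x,\delta)=-\kappa^2\,[\Psi(\zeta)-\Psi_0].
\]
\end{lemma}

\begin{proof}
Differentiating (\ref{eqn:T}) gives $(K'(T)-x)\,\partial_xT=T-t(x)$. That is,
\[
\partial_x\zeta=\frac{\zeta-v}{1/C(\zeta)-1/\kappa}=-\kappa(\zeta-v)-\kappa^2F(\zeta).
\]
Hence $\partial_x\log\Im T=-\kappa-\kappa^2\Psi(\zeta)$. Now add $V'/(2V)$ from
Lemma \ref{lem:real}.2.
\end{proof}

\subsection{An inequality along the path}

We now fix $x$ and prove that $\Psi>\Psi_0$ on the path. By (\ref{eqn:C}),
\[
-\frac1{F(\zeta)}=\sum_{n\ge1}\frac{2n^2\pi^2}{(n^2\pi^2-v)(n^2\pi^2-\zeta)}.
\]
So $F$ is meromorphic, is real on the real axis, and maps the upper half plane
into itself. The Nevanlinna representation of such functions
\citep[Chapter II]{donoghue} gives
\begin{equation}\label{eqn:pick}
\Psi(\zeta)=m_0+\sum_{n\ge1}\frac{m_n}{|e_n-\zeta|^2},\qquad
\Psi_0=m_0+\sum_{n\ge1}\frac{m_n}{(e_n-v)^2},
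\end{equation}
where $m_0\ge0$, $m_n>0$ for $n\ge1$, and the poles $e_n$ are the real solutions
of $C(e)=\kappa$ other than $v$. Three lemmas cover all cases. The first treats
the initial arc of the path, unless $x$ is small.

\begin{lemma}\label{lem:near}
If $v\ge-10$, then $\Psi>\Psi_0$ at every point of the path with $p\le\pi$.
\end{lemma}

\begin{proof}
Here $\kappa^2\le11$, whereas $C(16)=4\cot4>3.4$. Since $C$ decreases on
$(-\infty,\pi^2)$ and on $(\pi^2,4\pi^2)$, every $e_n$ exceeds $16$. Let
$\mathcal D$ be the disc $|\zeta-16|<16-v$. In $\mathcal D$ we have
$|e_n-\zeta|<e_n-v$ for all $n$, so $\Psi>\Psi_0$ by (\ref{eqn:pick}). It
suffices to show that the points in question lie in $\mathcal D$.

First, the path meets $\partial\mathcal D$ at most once. Let
$\mathcal N(\lambda)=\#\{n:2c_n\le\lambda\}$ and
\[
P(\zeta)=\int_{\pi^2/4}^\infty\frac{\mathcal N(\lambda)\,d\lambda}{|\lambda-\zeta|^2}.
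\]
Integrating term by term shows that $P(\zeta)=\Im K(\zeta/2)/\Im\zeta$ in the
upper half plane and that $P(v)=\sum_n(2c_n-v)^{-1}$. So $P=x/2$ on the path and
at $v$. On $\partial\mathcal D$,
\[
|\lambda-\zeta|^2=(\lambda-v)^2+2(16-\lambda)(\Re\zeta-v).
\]
Hence $P$ is a strictly convex function of $\Re\zeta$ along the upper
semicircle, including the endpoint $v$. It can equal $x/2$ at no more than one
point besides $v$.

Second, $\zeta_*=(\pi+i\kappa)^2$ lies on the path by (\ref{eqn:theta1}). Using
$\omega=\kappa^2+v$, the condition $\zeta_*\in\mathcal D$ reads
\[
(\pi^2+\omega)(\pi^2+\omega-2v)<32(\pi^2-\omega).
\]
Since $\omega$ increases with $v$, this follows from the bounds below.
\begin{center}
\begin{tabular}{c|ccc}
range of $v$ & $\omega$ at most & left side at most & right side at least\\ \hline
$[0,\pi^2/4)$ & $2.47$ & $153$ & $236$\\
$[-7,0]$ & $1$ & $271$ & $283$\\
$[-10,-7]$ & $0.2$ & $303$ & $309$
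\end{tabular}
\end{center}

The path is unbounded, so its one meeting with $\partial\mathcal D$ comes after
$\zeta_*$. The arc $0<\Im t\le\pi\kappa$, which ends at $\zeta_*$, therefore lies
in $\mathcal D$. Finally, a point of the path with $p\le\pi$ has
$\Im t=\kappa\theta(p,q)\le\kappa\theta(\pi,q)=\pi\kappa$, so it is on this arc.
\end{proof}

The second lemma treats the rest of the path.

\begin{lemma}\label{lem:far}
For every $x>0$, $\Psi>\Psi_0$ at every point of the path with $p\ge\pi$.
\end{lemma}

\begin{proof}
By (\ref{eqn:theta1}) and (\ref{eqn:path}),
\begin{equation}\label{eqn:q}
\kappa/2\le q\le\bar\kappa\,(1+e^{-2\bar\kappa}/3),\qquad \bar\kappa=\max(\kappa,1).
\end{equation}
For the upper bound, note that $q>\bar\kappa$ implies
$\arcsin e^{-2q}\le(\pi/3)e^{-2\bar\kappa}$.

Let $\rho=p^2+q^2$. The number $\cot w$ lies on the circle with center
$-i\coth2q$ and radius $1/\sinh2q$. So $C(\zeta)-\kappa$ lies on the circle with
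center $M=-iw\coth2q-\kappa$ and radius $|w|/\sinh2q$. Put
\[
\Delta=|M|^2-\frac{\rho}{\sinh^22q}=\rho+\kappa^2-2\kappa q\coth2q
=p^2+(q-\kappa)^2-\frac{4\kappa q}{e^{4q}-1}.
\]
We have $\kappa\le2q$, and $e^a-1\ge a+a^2/2+a^3/6>1.3a^2$ for $a>0$. Hence
\[
\Delta>\pi^2-1/2.6>9.48.
\]
It follows that $1/(C(\zeta)-\kappa)$ lies on the circle with center
$\bar M/\Delta$ and radius $|w|/(\Delta\sinh2q)$, and so
\[
\Delta\Im F(\zeta)\ge\Im[(\zeta-v)\bar M]-|(\zeta-v)\bar w|/\sinh2q.
\]
Since $(\zeta-v)\bar w=p(\rho-v)+iq(\rho+v)$ and $\rho>v$,
\[
\Im[(\zeta-v)\bar M]=p(\rho-v)\coth2q-2\kappa pq,\qquad
|(\zeta-v)\bar w|\le p(\rho-v)+\frac{q^2(\rho+v)^2}{2p(\rho-v)}.
\]
Now use $\Im F=2pq\Psi$, the identity $\coth2q-1/\sinh2q=\tanh q$, and
\[
\rho-v-2\kappa q\coth q=\Delta-\omega-2\kappa q/\sinh2q.
\]
The result is
\begin{equation}\label{eqn:far}
2\Psi\ge\frac{\tanh q}q\Big(1-\frac B\Delta\Big),\qquad
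B=\omega+\frac{2\kappa q}{\sinh2q}+\frac{q^2}{\sinh^2q}\,\frac{(\rho+v)^2}{4p^2(\rho-v)}.
\end{equation}

\emph{Case $\kappa\le1$.} By (\ref{eqn:q}), $q<1.05$, so $\tanh(q)/q>0.744$.
Since $0\le v\le\rho/4$, we have $(\rho+v)^2/(\rho-v)\le25\rho/12$. With Lemma
\ref{lem:real}.1,
\[
B\le\omega+\kappa+\frac{25\rho}{48p^2}
\le\frac{\pi^2}4+\frac{25}{48}\Big(1+\frac{1.05^2}{\pi^2}\Big)<3.05.
\]
Thus $2\Psi>0.744\,(1-3.05/9.48)>1/2\ge2\Psi_0$, by Lemma \ref{lem:real}.4.

\emph{Case $\kappa>1$.} Let $\varepsilon=e^{-2\kappa}$. As $q>s$, we have
$q^2/\sinh^2q<\omega$. By (\ref{eqn:path}),
\[
\frac{2\kappa q}{\sinh2q}=\frac{\kappa\tanh q}{q}\cdot\frac{q^2}{\sinh^2q}<\omega.
\]
Also $0<\rho+v<\rho-v$, and (\ref{eqn:q}) gives
\[
\rho+v=p^2+q^2-\kappa^2+\omega\le p^2+\kappa^2\varepsilon+1\le1.2\,p^2.
\]
Hence $B\le2.3\,\omega$ and $B/\Delta<\omega/4$. Since $\tanh(q)/q$ decreases,
(\ref{eqn:q}) also gives
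$\kappa\tanh(q)/q\ge\tanh(\kappa)/(1+\varepsilon/3)\ge1-7\varepsilon/3$. So
(\ref{eqn:far}) implies
\[
2\kappa\Psi\ge(1-7\varepsilon/3)(1-\omega/4).
\]
By Lemma \ref{lem:real}.4 it is enough that the right side exceed $1-\omega/2$.
This is equivalent to
\[
\omega\,(e^{2\kappa}+7/3)>28/3.
\]
For $\kappa\ge1.6$, we have $\omega>\kappa^2/\sinh^2\kappa$, so
$\omega e^{2\kappa}>4\kappa^2>10$. For $1<\kappa\le1.6$, use $\omega\ge2-\kappa$.
The function $(2-\kappa)(e^{2\kappa}+7/3)$ has second derivative
$4(1-\kappa)e^{2\kappa}\le0$ on $[1,1.6]$ and exceeds $9.7$ at both endpoints.
\end{proof}

It remains to treat the initial arc for small $x$. The margin there is
exponentially small in $1/x$, since the law is nearly inverse Gaussian and the
saddlepoint approximation is exact for that family. We use the minimum principle
to replace the path by a line on which $F$ can be computed.

\begin{lemma}\label{lem:small}
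If $v\le-10$, then $\Psi>\Psi_0$ at every point of the path.
\end{lemma}

\begin{proof}
Here $\kappa>s\ge\sqrt{10}$, and the path lies in the quadrant $\{p>0,\ q>s\}$.
The function
\[
G(p,q)=\Im F(w^2)-2\kappa\Psi_0\,\theta(p,q)
\]
is harmonic in the quadrant and continuous on its closure. On the path it equals
$2pq(\Psi-\Psi_0)$. It vanishes for $p=0$, and
$G\ge-2\kappa\Psi_0(p+\pi/2)$ because $\Im F\ge0$. We will show that $G(p,s)>0$
for $p>0$. The Phragm\'en--Lindel\"of principle, which in a quadrant allows any
growth $o(|w|^2)$, then gives $G\ge0$. The strong minimum principle gives $G>0$
in the open quadrant, as required.

Let $w=p+is$ and $j=\sin(p)/p$. Then $\zeta-v=p(p+2is)$ and
\[
F(\zeta)=\frac{(\zeta-v)\sin w}{w\cos w-\kappa\sin w}
=\frac{(p+2is)(\sin p\cosh s+i\cos p\sinh s)}
{\cos p\cosh s-js/\sinh s-i\sin p\sinh s}.
\]
Taking the imaginary part gives $\Im F=p\coth(s)\,N(p)/Q(p)$, where
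\[
N(p)=1+\frac\omega\kappa\,j\cos p-2\omega j^2,\qquad
Q(p)=1+\frac{\cos^2p-2\kappa j\cos p+\omega j^2}{\sinh^2s}.
\]
Here $Q(p)\sinh^2s$ is the squared modulus of the last denominator, so $Q>0$. By
Lemma \ref{lem:real}.3,
\[
N(0)=2\kappa\Psi_0\,\frac{(\kappa-\omega)^2}{\kappa^2},\qquad
Q(0)=\frac{(\kappa-\omega)^2}{s^2}.
\]
Therefore $G(p,s)>0$ is equivalent to
\begin{equation}\label{eqn:line}
\frac{N(p)}{N(0)}>\frac{Q(p)}{Q(0)}\cdot\frac{\theta(p,s)}{p\tanh s}.
\end{equation}

Put $\beta=1-j\cos p\in(0,2)$ and $\mu=\omega\beta\kappa^2/(\kappa-\omega)^2$.
Since $\kappa>3$ and $\omega<1$, we have $\omega\beta\le\mu\le9\omega/2$. We also
have $1+j\cos p\ge2j^2$, that is, $2(1-j^2)\ge\beta$. For $p<\pi$ this is Lemma
\ref{lem:real}.1 at $\zeta=p^2$, and for $p\ge\pi$ it follows from
$|j|\le1/\pi$. Consequently
\[
N(p)-N(0)\ge\omega\beta(1-1/\kappa),\qquad Q(p)-Q(0)\le2\kappa\omega\beta/s^2.
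\]
Using $2\kappa\Psi_0\le1-\omega/2$, we obtain
\[
\frac{N(p)}{N(0)}\ge1+\mu\Big(1+\frac\omega2\Big)\Big(1-\frac1\kappa\Big),\qquad
\frac{Q(p)}{Q(0)}\le1+\frac{2\mu}\kappa.
\]
By (\ref{eqn:theta2}) and $\int_0^p\sin^2a\,da=p\beta/2$,
\[
\frac{\theta(p,s)}{p\tanh s}\le1+\frac{\beta}{2\sinh^2s}\le1+\frac\mu{2s^2}.
\]
The left side of (\ref{eqn:line}) minus the right side is thus at least
\[
\mu\Big[1-\frac3\kappa-\frac1{2s^2}\Big]
+\mu\Big[\frac\omega2\Big(1-\frac1\kappa\Big)-\frac\mu{\kappa s^2}\Big].
\]
The first bracket is at least $0.95-3/\sqrt{10}>0$. The second is at least
$\omega/3-3\omega/20>0$.
\end{proof}

\subsection{Bounding the density}

These lemmas combine to give our main result.

\begin{theorem}\label{thm:main}
For every $h>0$ and $z\ge0$, the ratio $R_h(x)=f_h(x|z)/sp_h(x|z)$ is strictly
decreasing on $(0,\infty)$, with
\[
\lim_{x\to0}R_h(x)=1,\qquad
\lim_{x\to\infty}R_h(x)=S(h)=\frac{\sqrt{2\pi}\,h^{h-1/2}e^{-h}}{\Gamma(h)}.
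\]
Hence $S(h)\,sp_h(x|z)<f_h(x|z)<sp_h(x|z)$ for all $x>0$, and both constants are
the best possible.
\end{theorem}

\begin{proof}
Lemmas \ref{lem:near}--\ref{lem:small} show that $\Psi>\Psi_0$ on the whole path,
for every $x$. By Lemma \ref{lem:derivative}, $W(x,\delta)$ is strictly
decreasing in $x$. By (\ref{eqn:R}), so is $R_h$.

For the limit at $0$, note that
\begin{equation}\label{eqn:chi}
\frac{h\,\ell(hx|h)}{sp_h(x|0)}=\Big(\frac{V(x)}{x^3}\Big)^{1/2}e^{-h\chi(x)},\qquad
\chi(x)=\phi(x)+\frac1{2x}-\log2.
\end{equation}
As $x\to0$, $\chi=\frac s2(\tanh s+\coth s)-\log(2\cosh s)\to0$. Corollary
\ref{cor:V} and Proposition \ref{prop:kernels}.1 give $R_h(x)\to1$.

As $x\to\infty$, we have $V(x)\sim x^2$ and $e^{K(t(x))}=x\sqrt\omega\sim\pi x/2$.
Since $C'(\pi^2/4)=-1/2$,
\[
x\,(c_0-t(x))=\frac{\pi^2/4-v}{2C(v)}\to1.
\]
Hence
\[
sp_h(x|0)\sim\Big(\frac h{2\pi}\Big)^{1/2}\Big(\frac\pi2\Big)^he^hx^{h-1}e^{-hc_0x}
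=\frac{h\,r(hx|h)}{S(h)}.
\]
For $h\ge1$, Proposition \ref{prop:kernels}.2 now gives $R_h(\infty)=S(h)$. For
all $h>0$, dominated convergence shows that $R_h(\infty)$ is given by
(\ref{eqn:R}) with $W$ replaced by its decreasing limit $W(\infty,\delta)$. It is
therefore analytic in $h>0$. So is $S(h)$, and the two agree for all $h>0$.
\end{proof}

The remaining inequality in (\ref{eqn:main}), $S(h)>e^{-1/(12h)}$, is the
classical error bound in Stirling's formula.

\begin{remark}\label{rem:general}
The upper bound depends on the particular weights $1/c_n$. For a finite sum
$\sum u_ng_n$ with $u_n>0$, $\sum u_n^2=1$ and $g_n\sim\Ga(h,1)$, the expansion
of \citet{daniels} shows that the corresponding ratio at the mean is
\[
1+\frac1h\Big[\frac34\sum u_n^4-\frac56\Big(\sum u_n^3\Big)^2\Big]+O(h^{-2}).
\]
If $u_0^2=1/2$ and the other weights are small, the bracket is close to $1/12$,
and the ratio exceeds $1$ for large $h$.
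\end{remark}

\section{An Exact Saddlepoint Sampler}
\label{sec:exact}

\subsection{The envelope and the error}

We can now strengthen Proposition 17 of WPS. Their envelope bounds the true
density for every $h>0$, and the constants $\alpha_\ell,\alpha_r$, which they
prove to exist, can be written down.

\begin{corollary}\label{cor:envelope}
Fix $x_c>0$, and put $\alpha_\ell=V(x_c)/x_c^3$ and $\alpha_r=V(x_c)/x_c^2$. Let
$L_\ell$ be any tangent line of $\phi_z(x)+1/(2x)$, and let $L_r$ be any tangent
line of $\phi_z(x)-\log x$. Then for all $h>0$,
\[
f_h(x|z)<sp_h(x|z)\le k(x|h,z)=\Big(\frac h{2\pi}\Big)^{1/2}
\begin{cases}
\alpha_\ell^{-1/2}x^{-3/2}e^{hL_\ell(x)-h/(2x)},&0<x\le x_c,\\
\alpha_r^{-1/2}x^{h-1}e^{hL_r(x)},&x>x_c.
\end{cases}
\]
\end{corollary}

\begin{proof}
The first inequality is Theorem \ref{thm:main}. The second follows as in WPS. By
Corollary \ref{cor:V}, $V<\min(x^2,x^3)$. Since $\phi_z''=-1/V$, both functions
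are concave and lie below their tangent lines. The same corollary gives
$V\ge\alpha_\ell x^3$ for $x\le x_c$ and $V\ge\alpha_rx^2$ for $x\ge x_c$.
\end{proof}

The WPS sampler uses $k$ to draw from the density $\hat f_h=sp_h/Z$, where
$Z=\int sp_h(x|z)\,dx$. Theorem \ref{thm:main} gives the direction of its error
and bounds the size.

\begin{corollary}\label{cor:error}
For all $h>0$ and $z\ge0$:
\begin{enumerate}
\item $1<Z<1/S(h)<e^{1/(12h)}$.
\item $\hat f_h/f_h$ is strictly increasing, so the approximate draw is
stochastically larger than an exact one.
\item Suppose an algorithm makes $n$ independent calls to an exact sampler, with
fixed shapes $h_1,\dots,h_n$ and tilts that may depend on the past. Using
approximate draws instead changes the law of its output by at most
$\frac1{48}(\sum_ih_i^{-2})^{1/2}$ in total variation.
\end{enumerate}
\end{corollary}

\begin{proof}
Integrating (\ref{eqn:main}) gives (1), and $\hat f_h/f_h=1/(ZR_h)$ gives (2).
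The function $\Lambda=\log(\hat f_h/f_h)$ takes values in an interval of length
less than $1/(12h)$. By Hoeffding's lemma under $f_h$,
\[
0=\log\bbE e^\Lambda\le\bbE\Lambda+1/(1152h^2).
\]
So the Kullback--Leibler divergence $-\bbE\Lambda$ is at most $1/(1152h^2)$, for
every $z$. The chain rule and Pinsker's inequality give (3).
\end{proof}

\subsection{Removing the error}

Because $R_h<1$, accepting a draw $X\sim\hat f_h$ with probability $R_h(X)$
produces an exact draw from $f_h$. Because $R_h>S(h)$, the ratio seldom has to be
computed. When it does, we use the alternating series method
\citep{devroye1986} with
\[
R_h(x)=\sum_{n\ge0}(-1)^nb_n(x),\qquad b_n(x)=h\,a_n(hx|h)/sp_h(x|0).
\]
To draw from $\JJ(h,z)$:
\begin{enumerate}
\item Draw $X\sim\hat f_h(\cdot|z)$ by the WPS method, and draw $U$ uniformly on
$(0,1)$.
\item If $U\le S(h)$, return $hX$.
\item Otherwise compute $b_0(X),b_1(X),\dots$ and the alternating partial sums.
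At each $n\ge1$ with $b_n\le b_{n-1}$, compare $U$ with the last two partial
sums. If $U$ is below both, return $hX$. If it is above both, go to step 1.
\end{enumerate}

\begin{proposition}\label{prop:exact}
For every $h>0$ and $z\ge0$, the output has law $\JJ(h,z)$, and the expected
number of visits to step 1 is less than $e^{1/(12h)}$. For every $h\ge1$ and
$z\ge0$, the expected total number of terms $b_n$ computed is less than $0.6$.
\end{proposition}

\begin{proof}
By (\ref{eqn:ratio}) and Theorem \ref{thm:main}, a round almost surely ends, and
it accepts exactly when $U<R_h(X)$. So the accepted $X$ has density proportional
to $\hat f_hR_h=f_h/Z$, and the number of rounds is geometric with mean $Z$.

Let $h\ge1$, condition on $X=x$, and put $n_0=2h(1+x)>2$. In (\ref{eqn:chi}) we
have $\chi(0+)=0$ and $\chi'=-\omega/2>-\pi^2/8$. Since $V<x^3$, this gives
$b_0\le e^{\pi^2hx/8}$. Let $n\ge n_0$. Then (\ref{eqn:ratio}) gives
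$b_n/b_{n-1}\le2e^{-8}<1$. Moreover
\[
\frac{b_n}{b_0}=\frac{\Gamma(n+h)}{\Gamma(h)\,n!}\Big(1+\frac{2n}h\Big)e^{-2n(n+h)/(hx)}
\le2^{n+h}\,3^n\,e^{-4n},
\]
where the first factor is bounded using the binomial series for
$(1-\frac12)^{-h}$. As $2^he^{\pi^2hx/8}\le e^{n_0}\le e^n$, we obtain
$b_n\le(6e^{-3})^n<0.3^n$.

Let $I$ be the number of terms computed in this round. Then
$\bbP(I>0\,|\,x)=1-S(h)<1/(12h)$. For $n\ge n_0$, the round continues past $b_n$
only if $U$ lies in an interval of length $b_n$, so
$\bbP(I>n+1\,|\,x)\le b_n$. Summing the tail probabilities,
\[
\bbE[I\,|\,x]\le\frac{n_0+2}{12h}+\sum_{n\ge3}0.3^n\le\frac{2+x}6+0.04.
\]
By Wald's identity, the expected total is $\int\bbE[I\,|\,x]\,sp_h(x|z)\,dx$. Now
$sp_h<e^{1/12}f_h$, and $f_h$ has mean $K'(-z^2/2)\le1$. The total is therefore
at most $0.54\,e^{1/12}<0.6$.
\end{proof}

\section{Comparing the Samplers}

The table compares the guarantees in WPS with those obtained here.

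\begin{center}
\small
\begin{tabular}{l|l|l}
& WPS & Here\\ \hline
Left kernel, $f\le\ell$ & on an initial interval, $h\ge1$ & all $x$, all $h>0$\\
Right kernel, $f\le r$ & numerical, $1\le h\le4$ & all $x$ if and only if $h\ge1$\\
Monotonicity of $V/x^2$, $V/x^3$ & conjectured & proved\\
Envelope $k$ & bounds $sp_h$ & bounds $sp_h$ and $f_h$\\
Ratio $f_h/sp_h$ & no bound & decreases from $1$ to $S(h)$\\
Saddlepoint sampler & approximate & exact after one more test
\end{tabular}
\end{center}

WPS recommend the saddlepoint method from $h=13$ onward. In that range an
uncorrected draw is within $1/624$ of the target in total variation, and the
corrected sampler accepts at step 2 in more than $99.3\%$ of rounds.

The constants in Theorem \ref{thm:main} are sharp, but we do not claim this for
the total variation bound. Proposition \ref{prop:exact} counts only the work
added to the WPS sampler, and it assumes exact real arithmetic. For large $h$ the
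series involves heavy cancellation, so the rare visits to step 3 would need
extended precision. We have not run timing experiments.

\begin{thebibliography}{99}

\bibitem[Barndorff-Nielsen and Kl\"uppelberg(1992)]{bnk}
O.~E. Barndorff-Nielsen and C.~Kl\"uppelberg. A note on the tail accuracy of the
univariate saddlepoint approximation. \emph{Ann. Fac. Sci. Toulouse Math. (6)},
1:5--14, 1992.

\bibitem[Biane et~al.(2001)]{bpy}
P.~Biane, J.~Pitman, and M.~Yor. Probability laws related to the Jacobi theta
and Riemann zeta functions, and Brownian excursions. \emph{Bull. Amer. Math.
Soc.}, 38:435--465, 2001.

\bibitem[Daniels(1954)]{daniels}
H.~E. Daniels. Saddlepoint approximations in statistics. \emph{Ann. Math.
Statist.}, 25:631--650, 1954.

\bibitem[Devroye(1986)]{devroye1986}
L.~Devroye. \emph{Non-Uniform Random Variate Generation}. Springer, 1986.

\bibitem[Devroye(2009)]{devroye2009}
L.~Devroye. On exact simulation algorithms for some distributions related to
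Jacobi theta functions. \emph{Statist. Probab. Lett.}, 79:2251--2259, 2009.

\bibitem[Donoghue(1974)]{donoghue}
W.~F. Donoghue. \emph{Monotone Matrix Functions and Analytic Continuation}.
Springer, 1974.

\bibitem[Jensen(1988)]{jensen}
J.~L. Jensen. Uniform saddlepoint approximations. \emph{Adv. Appl. Probab.},
20:622--634, 1988.

\bibitem[Linderman(2016)]{linderman}
S.~W. Linderman. \emph{Bayesian Methods for Discovering Structure in Neural
Spike Trains}. PhD thesis, Harvard University, 2016.

\bibitem[Pitman and Yor(2003)]{py}
J.~Pitman and M.~Yor. Infinitely divisible laws associated with hyperbolic
functions. \emph{Canad. J. Math.}, 55:292--330, 2003.

\bibitem[Polson et~al.(2013)]{psw}
N.~G. Polson, J.~G. Scott, and J.~Windle. Bayesian inference for logistic models
using \Polya-Gamma latent variables. \emph{J. Amer. Statist. Assoc.},
108:1339--1349, 2013.

\bibitem[Tang(2024)]{tang}
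C.~Tang. Simplex slicing: an asymptotically-sharp lower bound.
arXiv:2403.13224, 2024.

\bibitem[Windle et~al.(2014)]{wps}
J.~Windle, N.~G. Polson, and J.~G. Scott. Sampling \Polya-Gamma random variates:
alternate and approximate techniques. arXiv:1405.0506, 2014.

\bibitem[Wu and Srivastava(2007)]{wu}
S.-H. Wu and H.~M. Srivastava. A weighted and exponential generalization of
Wilker's inequality and its applications. \emph{Integral Transforms Spec.
Funct.}, 18:529--535, 2007.

\bibitem[Zolotarev(1961)]{zolotarev}
V.~M. Zolotarev. Concerning a certain probability problem. \emph{Theory Probab.
Appl.}, 6:201--204, 1961.

\end{thebibliography}

\end{document}
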